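\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}[pro]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[pro]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Q}{\mathbb{Q}}
\title[Verblunsky coefficients of the free unitary Brownian motion]{Verblunsky coefficients of the free unitary Brownian motion: differential transcendence and lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
This paper establishes obstructions to a closed formula for the Verblunsky coefficients $\gamma_n(t)$ of the free unitary Brownian motion. By a monodromy argument, we first prove that for every $t>0$ their generating series satisfies no algebraic differential equation. Hence, unlike the Schur function and each of its iterates, this series cannot be obtained from elementary functions by Lagrange inversion. Next, for $t\neq4$, we show that the coefficients of a differentially algebraic series can approximate $\gamma_n(t)$ within $O(n^{-K}R_t^{-n})$ for any prescribed $K$, where $R_t>1$ is explicit, but that $K$ is bounded in terms of $t$ and of the order and degree of the equation. Finally, we prove that the reduced denominator of $\gamma_n$, as a rational function of $t$ and $e^{-t/2}$, has degree $\lfloor (n+1)^2/2\rfloor$ in $e^{-t/2}$.
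\end{abstract}
\maketitle

\section{Introduction}
In free probability theory, distributions are usually computed by inverting analytic functions, so that many explicit formulas of the subject come from the Lagrange inversion formula. A basic example is Biane's free unitary Brownian motion $(u_t)_{t\geq0}$, the large size limit of the Brownian motion on the unitary group (\cite{Bia}). The Herglotz transform of its spectral distribution $\nu_t$ inverts the map
\[
\xi(w):=\frac{w-1}{w+1}\,e^{tw/2},
\]
and its moments are expressed through Laguerre polynomials:
\begin{equation}\label{mom}
\int z^k\,\nu_t(dz)=\frac{e^{-kt/2}}{k}L^{(1)}_{k-1}(kt),\qquad k\geq1.
\end{equation}

Demni carried this method much further in \cite{Dem}. He obtained expansions for the alternating star cumulants of $u_t$, for the $R$- and $S$-transforms of the free Jacobi process attached to one projection of trace $1/2$, and for the Schur function $f_0$ of $\nu_t$ and its first iterate $f_1$. He also raised the problem of determining the Verblunsky coefficients $\gamma_n(t)=f_n(0)$. He computed the first three and left open whether there is a closed formula for all of them. The classical Brownian motion on the circle gives some reason for hope, since its orthogonal polynomials are those of Rogers and Szeg\H{o} and its Verblunsky coefficients are $(-1)^ne^{-(n+1)t/2}$ (\cite{Sim1}, Example 1.6.5).

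The generating functions just listed are all \emph{differentially algebraic} (D-algebraic): each solves a nontrivial polynomial differential equation. Indeed, this class contains the elementary and the hypergeometric functions, and is stable under algebraic operations, differentiation, integration, composition and compositional inversion. It also contains every iterate $f_n$, which is a rational function of $z$ and of the Herglotz transform. The class of D-algebraic series is therefore a natural upper bound for what Lagrange inversion of explicit functions can produce.

In this paper, we prove three results which delimit the reach of this method. First, for every $t>0$,
\[
\sum_{n\geq0}\gamma_n(t)z^n\quad\text{is not D-algebraic}
\]
(Proposition \ref{Main}). The same holds for the Jacobi--Szeg\H{o} parameters of the free Jacobi process above (Remark \ref{Jac}). Second, when $t\neq4$, the obstruction survives approximation. There is an explicit $R_t>1$ such that every D-algebraic series $\sum c_nz^n$ satisfies
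\[
|c_n-\gamma_n(t)|\geq n^{-K}R_t^{-n}\quad\text{for infinitely many } n,
\]
where $K$ depends only on $t$ and on the order and degree of the equation. This is sharp, in that algebraic series achieve the error $O(n^{-K}R_t^{-n})$ for any given $K$ (Proposition \ref{Approx}). Third, viewing $\gamma_n$ as a rational function of $t$ and $e^{-t/2}$, we find its reduced denominator, whose degree in $e^{-t/2}$ is $\lfloor(n+1)^2/2\rfloor$ (Proposition \ref{Degree}). This rules out fixed termwise products and quotients of expressions like \eqref{mom}, which the first result does not cover. None of these results excludes representations by determinants or by infinite series.

As far as we know, no lower bound of these kinds was available for $\nu_t$. The analytic input is Simon's theorem comparing the singularities of the Verblunsky series with those of the Szeg\H{o} function (\cite{Sim3}, see also \cite{NT}, \cite{DO}). The main step is to show that a suitable Szeg\H{o} function is not D-algebraic, because its analytic continuations involve arbitrarily many algebraically independent branches of $\xi^{-1}$. Independence results for solutions of autonomous first order equations go back to Rosenlicht (\cite{Ros}); see \cite{NPT} for a general theorem and \cite{JK} for the Lambert function. We prove directly the instance we need. Local expansions at a singularity are a familiar way to exclude \emph{linear} differential equations (\cite{FGS}), but here the dominant singularity is a plain algebraic branch point and the obstruction is global. At the critical time $t=4$, where Simon's theorem does not apply, we use the transcendence of $e$.

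The next section collects the facts we rely on. Sections 3 and 4 deal with the branches of $\xi^{-1}$ and with the Szeg\H{o} function, and the three results are proved in Sections 5, 6 and 7.

\section{Reminder: the measure $\nu_t$, orthogonal polynomials and D-algebraic functions}
\subsection{The measure $\nu_t$}
Let $\D$ be the open unit disc and $\T$ its boundary. The following facts are due to Biane (\cite{Biane}; see also \cite{CDK}, Theorem 2.5). The measure $\nu_t$ is invariant under conjugation. Its Herglotz transform
\[
H(z):=\int_\T\frac{u+z}{u-z}\,\nu_t(du)
\]
extends continuously to $\overline\D$ and satisfies $\xi(H(z))=z$, and $\nu_t$ has density $\Re H$ with respect to the Haar measure. When $t<4$, this density is positive at $e^{i\theta}$, $|\theta|\leq\pi$, exactly when
\[
|\theta|<\theta_t:=\tfrac12\sqrt{t(4-t)}+\arccos(1-t/2),\qquad \theta_t\in(0,\pi).
\]
Set $w_*:=\sqrt{1-4/t}$ if $t\geq4$ and $w_*:=i\sqrt{4/t-1}$ if $t<4$. Direct computations give
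\begin{equation}\label{v}
\xi(-w)=\frac1{\xi(w)},\qquad v(w):=\frac{\xi(w)}{\xi'(w)}=\frac{2(w^2-1)}{t(w^2-w_*^2)},
\end{equation}
so the critical points of $\xi$ are $\pm w_*$. If $t<4$, then $\xi(w_*)=e^{i\theta_t}$. If $t\geq4$, then $\xi(w_*)\leq-1$ with equality only for $t=4$, and $\xi$ increases from $(w_*,\infty)$ onto $(\xi(w_*),\infty)$.

If $\xi$ had a limit other than $0,\infty$ along a path tending to infinity, then so would $e^{tw/2}$, which is impossible. Hence $0$ and $\infty$ are the only asymptotic values, and $\xi$ is a covering map over $\C\setminus\{0,\xi(\pm w_*)\}$ (\cite{Nev}, Chapter XI).

\subsection{Orthogonal polynomials}
Let $\mu$ be a conjugation invariant probability measure on $\T$ with a density $\omega$. Its monic orthogonal polynomials $\Phi_n$ and its Verblunsky coefficients $\alpha_n\in(-1,1)$ satisfy
\[
\Phi_{n+1}(s)=s\Phi_n(s)-\alpha_n\Phi_n^*(s),\qquad \Phi_n^*(s):=s^n\Phi_n(1/s),
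\]
and the $\alpha_n$ coincide with the Schur parameters. The image of $\mu$ under $s\mapsto-s$ has coefficients $(-1)^{n+1}\alpha_n$. If $M_k$ are the moments of $\mu$ and $T_n:=\det(M_{|i-j|})_{0\leq i,j\leq n}$, $T_{-1}:=1$, then $T_n\alpha_n$ is a universal integer polynomial in the moments and
\begin{equation}\label{Toep}
1-\alpha_n^2=\frac{T_{n-1}T_{n+1}}{T_n^2}.
\end{equation}

Suppose that $\omega$ is positive and analytic on $\T$. Its Szeg\H{o} function $D$ is then holomorphic and zero-free near $\overline\D$, and $D(s)D(1/s)=\omega(s)$. Moreover, $\Phi_n^*\to D(0)/D$ and $\Phi_n\to0$ in $\D$. All of this is in \cite{Sim1}. If the Taylor series of $1/D$ has radius of convergence $R\in(1,\infty)$, then $\limsup|\alpha_n|^{1/n}=1/R$ by the Nevai--Totik theorem (\cite{NT}), and by \cite{Sim3}, Theorem 2.1,
\begin{equation}\label{Simon}
\frac{D(1/s)}{D(s)}+\sum_{n\geq0}\alpha_ns^{n+1}\quad\text{extends holomorphically to }1<|s|<R^3.
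\end{equation}

We also need the Delsarte--Genin transformation (\cite{DG}), valid for any density $\omega$. Write $s=e^{i\varphi}$ with $0<\varphi<2\pi$, and set $x:=s^{1/2}+s^{-1/2}=2\cos(\varphi/2)$ and $\alpha_{-1}:=-1$. The functions $S_n^\pm:=s^{-n/2}(\Phi_{n-1}^*\pm s\Phi_{n-1})$ are orthogonal to $s^{j-n/2}$ for $0<j<n$. With $S_0^+=1$ and $S_0^-=0$, the recursion above gives
\[
S_{n+1}^\pm=xS_n^\pm-(1\mp\alpha_{n-2})(1\pm\alpha_{n-1})S_{n-1}^\pm,\qquad n\geq1.
\]
Thus the monic orthogonal polynomials in $x$ for $\mu$ are $P_n=S_n^+$, and those for $\sin^2(\varphi/2)\mu$ are $Q_n=S_{n+1}^-/S_1^-$. Explicitly,
\begin{align}
P_{n+1}&=xP_n-(1-\alpha_{n-2})(1+\alpha_{n-1})P_{n-1},\label{DG1}\\
Q_{n+1}&=xQ_n-(1+\alpha_{n-1})(1-\alpha_n)Q_{n-1},\qquad Q_n(x)=\frac{\Phi_n^*(s)-s\Phi_n(s)}{s^{n/2}(1-s)}.\label{DG2}
\end{align}

\subsection{D-algebraic functions}
A meromorphic germ or a formal Puiseux series $f$ is D-algebraic if $P(z,f,f',\dots,f^{(d)})=0$ for some $d$ and some nonzero complex polynomial $P$. If in addition $P$ has total degree at most $d$, we say that $f$ has \emph{complexity at most $d$}. Being D-algebraic amounts to the finiteness of the transcendence degree of $\C(z,f,f',\dots)$ over $\C$. The D-algebraic elements of a differential field form a differential subfield. For germs, the property is also preserved by analytic continuation, algebraic operations, composition and inversion (see \cite{Rub} for a survey).

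\section{Branches of the Herglotz transform}
Fix $t>0$. At $t=4$ the two critical values of $\xi$ collide on $\T$, and we move the singularity off the circle by a dilation. Set
\[
(\lambda,m):=\begin{cases}(1,2),&t\neq4,\\(1/2,3),&t=4,\end{cases}\qquad p(z):=H(\lambda z),\qquad z_*:=\frac{\xi(w_*)}{\lambda},\qquad X:=\C\setminus\{0,z_*,1/z_*\}.
\]
Note that $m$ is the local degree of $\xi$ at $w_*$. Let $\nu$ be the probability measure with Herglotz transform $p$. Its $k$-th moment is $\lambda^k$ times \eqref{mom}, and $\nu=\nu_t$ unless $t=4$.

The function $p$ is holomorphic in $|z|<|z_*|$ and tends to $w_*$ at $z_*$. Indeed, if $t<4$ and $H(z_*)$ were not a critical point of $\xi$, then the density of $\nu_t$ would be analytic at $z_*$, whereas it vanishes on one side only. If $t\geq4$, radial continuation extends $p$ to $\C\setminus(-\infty,z_*]$, and on $(z_*,\infty)$ it inverts the restriction of $\xi/\lambda$ to $(w_*,\infty)$.

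Choose $z_0\in(0,1/|z_*|)$. A \emph{branch} is a holomorphic germ $w$ at $z_0$ such that $\xi(w(z))=\lambda z$ (first kind) or $\xi(w(z))=z/\lambda$ (second kind). The two kinds coincide unless $t=4$. Every branch solves
\begin{equation}\label{ODE}
zw'=v(w)
\end{equation}
and continues along all paths in $X$. The monodromy is transitive on each kind, since the covering space is the complement of a discrete subset of $\C$ and so is connected. Let $W$ be the set of all branches.

Let $\sigma$ denote continuation along the circle $|z|=z_0$. Join $z_0$ to $z_*$ by a simple path inside $\{|z|<|z_*|,\ \Im z>0\}$, and let $\tau$ denote continuation along the loop which follows this path, turns once around $z_*$ and comes back. We compose $\sigma$ and $\tau$ as automorphisms of the differential field of germs that continue meromorphically along all words in these two loops and their inverses.

\begin{lem}\label{Mono}
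\begin{enumerate}[(i)]
\item The map $\tau$ permutes cyclically a set $C\ni p$ of $m$ branches of the first kind, and fixes all other branches.
\item The map $\sigma$ fixes $H(\lambda z)$ and $H(z/\lambda)$. Every other branch has an infinite $\sigma$-orbit.
\item The set $W$ is algebraically independent over $\C$.
\end{enumerate}
\end{lem}
\begin{proof}
Since $\lambda^{\pm1}z_*$ is not an asymptotic value, each branch has a finite limit at $z_*$ along the chosen path. The branch is holomorphic at $z_*$ unless this limit is a critical point. That happens only for the $m$ branches of the first kind tending to $w_*$, whence (i).

Let $\sigma^kw=w$ with $k\geq1$. Then $\tilde w(u):=w(u^k)$ is holomorphic in a punctured disc and omits $\pm1$, so it is meromorphic at $0$ by Picard's theorem. Consequently $e^{t\tilde w/2}=\lambda^{\pm1}u^k(\tilde w+1)/(\tilde w-1)$ is meromorphic at $0$, and $\tilde w$ cannot have a pole. Thus $\xi(\tilde w(0))=0$, that is, $\tilde w(0)=1$. As $\xi'(1)\neq0$, we get $w=H(\lambda^{\pm1}z)$, which proves (ii).

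Now let $V\subset W\setminus\{p\}$ be finite. The only branches moved by $\sigma^k\tau\sigma^{-k}$ are $p$ and those of $\sigma^k(C\setminus\{p\})$. By (ii), for large $k$ these automorphisms fix $V$ pointwise and send $p$ to the pairwise distinct branches $\sigma^k\tau p$. Hence $p$ is transcendental over $\C(V)$. By transitivity, every branch of the first kind is transcendental over the field generated by all the other branches. Finally, the substitution $w(z)\mapsto-w(1/z)$, followed by continuation from $1/z_0$ to $z_0$, exchanges the two kinds and preserves algebraic independence. This gives (iii).
\end{proof}

The next lemma shows that a product involving many branches satisfies no equation of low order.

\begin{lem}\label{Order}
Let $w_1,\dots,w_N$ be distinct branches and let $f=\pm\prod_{i<j}(w_i-w_j)^{n_{ij}}$ with $n_{ij}=n_{ji}\in\mathbb Z$. Assume that every $w_j$ occurs in a factor with nonzero exponent. Then $f,\delta f,\dots,\delta^{N-1}f$ are algebraically independent over $\C$, where $\delta:=z\,d/dz$.
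\end{lem}
\begin{proof}
By Lemma \ref{Mono}, $\C(w_1,\dots,w_N)$ is a field of rational functions in $N$ variables. By \eqref{ODE}, $\delta$ acts on it as the sum of the commuting derivations $\partial_j:=v(w_j)\,\partial/\partial w_j$. According to the Jacobian criterion, it suffices to show that
\[
\det\big(\partial_j\delta^{k-1}f\big)_{1\leq j,k\leq N}=\det\big(\delta^{k-1}\partial_jf\big)_{1\leq j,k\leq N}
\]
is nonzero. The right-hand side is the Wronskian of the germs $\partial_jf$ in the variable $\log z$. If it vanishes, then $\sum_j c_j\partial_jf=0$ for some constants $c_j$, not all zero. Dividing by $f$, we get the identity of rational functions
\[
\sum_{j=1}^Nc_j\,v(w_j)\sum_{i\neq j}\frac{n_{ij}}{w_j-w_i}=0.
\]
Pick $j$ with $c_j\neq0$. By \eqref{v}, $v$ has a pole at $w_*$, and $\sum_{i\neq j}n_{ij}/(w_*-w_i)$ is not identically zero. So the $j$-th term has a pole along the hyperplane $w_j=w_*$, while no other term has one. This is a contradiction.
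\end{proof}

\section{An auxiliary weight and its Szeg\H{o} function}
We now attach to $\nu$ a positive analytic weight $\omega$ on $\T$. Set
\begin{equation}\label{R}
\beta:=\begin{cases}\cos(\theta_t/2),&t<4,\\0,&t\geq4,\end{cases}\qquad
R=R_t:=\begin{cases}(1+\beta)/(1-\beta),&t<4,\\|z_*|,&t\geq4,\end{cases}
\end{equation}
so that $R>1$, and put $\zeta:=(1-s/R)^{1/m}$.

When $t\geq4$, let $q(z):=-p(1/z)$ and define
\begin{equation}\label{om1}
\omega(s):=\tfrac12\,[p(-s)-q(-s)].
\end{equation}
On $\T$, this is the density of the image of $\nu$ under $z\mapsto-z$.

When $t<4$, consider $h_\pm(\theta):=\pm H(e^{\pm i\theta})$ for $|\theta|<\theta_t$. These are two solutions of $\xi(h)=e^{i\theta}$, and $h_+-h_-=2\Re H(e^{i\theta})>0$. In the strip $|\Re\theta|<2\pi-\theta_t$, we have $e^{i\theta}\in X$ except at $\pm\theta_t$. Both solutions tend to the simple critical point $w_*$ at $\theta_t$, and both tend to $-w_*$ at $-\theta_t$. So a turn around either point exchanges them. Distinct lifts through a covering never meet, hence $(h_+-h_-)^2$ is holomorphic in the strip, with simple zeros at $\pm\theta_t$ and no others. It follows that
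\[
g(\theta):=\frac{\sqrt{\cos\theta-\cos\theta_t}}{h_+(\theta)-h_-(\theta)}
\]
extends to an even, zero-free holomorphic function in the strip. With $\kappa:=\sin(\theta_t/2)$, define
\begin{equation}\label{om2}
\omega(s):=\frac{c}{g(\theta)\cos(\theta/2)},\qquad\text{where}\quad 4\sin^2(\theta/2)=\kappa^2\Big(2+s+\frac1s\Big),\quad|\Re\theta|<\pi.
\end{equation}
Points of $\T$ correspond to $\theta\in[-\theta_t,\theta_t]$, and $c>0$ is chosen so that $\omega$ has mean one on $\T$.

\begin{lem}\label{Weight}
The function $\omega$ is holomorphic, zero-free and D-algebraic in $\C\setminus([0,1/R]\cup[R,\infty))$. It is positive on $\T$ and $\omega(1/s)=\omega(s)$. Near $s=R$, $1/\omega$ is a convergent power series in $\zeta$ whose coefficient of $\zeta$ is nonzero.
\end{lem}
\begin{proof}
The symmetry is clear, and D-algebraicity follows from \eqref{ODE}.

Let $t\geq4$. The functions $p$ and $q$ never agree: for $t=4$ because $\xi(p)\neq\xi(q)$, and for $t>4$ because they are lifts through a covering with $p(1)>0>q(1)$. So the density $\omega$ is positive. At $z_*=-R$, the function $q$ is holomorphic with $q(z_*)<0\leq w_*$, while $p(-s)-w_*$ is a series in $\zeta$ with a simple zero. The last claim follows.

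Let $t<4$. The map $\theta\mapsto2\sin(\theta/2)$ is an odd conformal map of $|\Re\theta|<\pi$ onto $\C\setminus((-\infty,-2]\cup[2,\infty))$. Thus the even function $g(\theta)\cos(\theta/2)$ is a zero-free holomorphic function of $4\sin^2(\theta/2)\in\C\setminus[4,\infty)$. Since $\kappa^2(2+R+1/R)=4$, this gives the stated domain. Near $s=R$ we may take $\theta$ near $\pi$. There $\cos(\theta/2)$ is a local coordinate, its square has a simple zero as a function of $s$, and $g(\pi)\neq0$. So $1/\omega$ is a series in $\zeta$ with a simple zero.
\end{proof}

From now on, $D$, $\Phi_n$ and $\alpha_n$ refer to $\omega$. The identity $D(s)=\omega(s)/D(1/s)$ extends $D$ to a zero-free holomorphic function in $\C\setminus[R,\infty)$, and shows that $1/D$ has radius of convergence exactly $R$.

\begin{pro}\label{Szego}
For every $t>0$, the function $D$ is not D-algebraic.
\end{pro}
\begin{proof}
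We first compute the action of $\sigma$ and $\tau$ on a germ $Y$ at $z_0$ which is D-algebraic if $D$ is.

If $t\geq4$, take $Y(z):=D(-z)$. Then $\sigma Y=Y$ and $2Y(z)Y(1/z)=p-q$. Both $Y(1/z)$ and $q$ are holomorphic outside $[1/z_*,0]$, hence are fixed by $\tau$. Therefore
\begin{equation}\label{co1}
\tau Y=Y\,\frac{\tau p-q}{p-q}.
\end{equation}
Here $q$ is a branch outside $C$. As $q(z_0)<0$, it differs from $H(\lambda^{\pm1}z)$, so its $\sigma$-orbit is infinite.

If $t<4$ and $z\in\D$, let $s(z)$ be the root in $\D$ of $\kappa^2(2+s+1/s)=2-z-1/z$, with $s(0)=0$, and take $Y(z):=D(s(z))^2$. This function is holomorphic in $\D$, so $\sigma Y=Y$. We have $s\to1$ as $z\to z_*$, and a turn around $z_*$ changes $s$ into $1/s$. Hence $Y\cdot\tau Y=\omega(s)^2$ near $z_*$. Writing $z=e^{i\theta}$ in \eqref{om2} and noting that $(h_+-h_-)^2=(p-\tau p)^2$ there, we obtain
\begin{equation}\label{co2}
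\tau Y=A(z)\,\frac{(p-\tau p)^2}{Y}
\end{equation}
for a nonzero rational function $A$.

In both cases, $\sigma$ and $\tau$ map the field $\C(z,W,Y)$ onto itself, so $Y$ continues along all words in the two loops. Let $V$ be the set $C\setminus\{p\}$, with $q$ added when $t\geq4$. All its elements have infinite $\sigma$-orbits, so we may choose $k$ such that the sets $\sigma^{ik}V$, $i\geq1$, are pairwise disjoint. None of them contains $p$. Put
\[
\tau_i:=\sigma^{ik}\tau\sigma^{-ik},\qquad p_0:=p,\qquad p_i:=\tau_ip=\sigma^{ik}\tau p,\qquad Y_N:=\tau_1\cdots\tau_NY,
\]
and $q_i:=\sigma^{ik}q$ when $t\geq4$. For distinct $i,j\geq1$, $\tau_i$ fixes $p_j$ and $q_j$. In particular, $\tau_1\cdots\tau_{N-1}$ sends $p$ to $p_{N-1}$ and fixes $p_N$ and $q_N$. Applying $\sigma^{Nk}$ and then $\tau_1\cdots\tau_{N-1}$ to \eqref{co1} and \eqref{co2}, we find respectively
\[
Y_N=Y_{N-1}\,\frac{p_N-q_N}{p_{N-1}-q_N},\qquad\qquad Y_N=A\,\frac{(p_{N-1}-p_N)^2}{Y_{N-1}}.
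\]
For even $N$, this yields
\[
\frac{Y_N}{Y}=\prod_{i=1}^N\frac{p_i-q_i}{p_{i-1}-q_i}\quad(t\geq4),\qquad\qquad\frac{Y_N}{Y}=\prod_{i=1}^N(p_{i-1}-p_i)^{2(-1)^i}\quad(t<4).
\]
Each product involves more than $N$ distinct branches. By Lemma \ref{Order}, the differential field generated by $z$, $Y$ and $Y_N$ has transcendence degree greater than $N$ over $\C$.

Suppose that $\C(z,Y,Y',\dots)$ has finite transcendence degree $d$. Then its continuation $\C(z,Y_N,Y_N',\dots)$ has the same transcendence degree. So $N<2d$ for all even $N$, which is absurd.
\end{proof}

\section{Generating series of the Verblunsky coefficients}
Write the Verblunsky coefficients of $\nu$ as $(-1)^n\beta_n$, so that $\beta_n=(-1)^n\gamma_n(t)$ when $t\neq4$. Set
\[
e_n:=\beta_n-\beta,\qquad E(s):=\Big(1-\frac sR\Big)\sum_{n\geq0}e_ns^n.
\]
We first identify the singular part of $E$.

\begin{lem}\label{Sing}
We have $\limsup|e_n|^{1/n}\leq1/R$. Moreover, there are a nonzero Laurent polynomial $\ell$ and a function $h$ holomorphic in $1<|s|<R^2$ such that
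\begin{equation}\label{E}
E(s)=\ell(s)\,\frac{D(1/s)^2}{\omega(s)}+h(s),\qquad1<|s|<R.
\end{equation}
\end{lem}
\begin{proof}
Let $\equiv$ denote equality modulo functions holomorphic in $1<|s|<R^2$. By \eqref{Simon},
\begin{equation}\label{alpha}
\sum_{n\geq0}\alpha_ns^n\equiv-\frac{D(1/s)^2}{s\,\omega(s)}.
\end{equation}
If $t\geq4$, then $e_n=\beta_n=-\alpha_n$ and the lemma follows.

Assume $t<4$. By \eqref{om2}, the image of $\nu_t$ under $x=2\sin(\theta/2)$ has a density proportional to $\sqrt{4\kappa^2-x^2}\,\omega(s)$. So this symmetric measure is also, up to normalization, the image of $\sin^2(\varphi/2)\omega(e^{i\varphi})d\varphi$ under $x=2\kappa\cos(\varphi/2)$. Its monic orthogonal polynomials $P_n$ thus have two descriptions. Applying \eqref{DG1} to the image of $\nu_t$ under $z\mapsto-z$, whose Verblunsky coefficients are $-\beta_n$, we get
\begin{equation}\label{rec}
P_{n+1}=xP_n-(1+\beta_{n-2})(1-\beta_{n-1})P_{n-1},\qquad\beta_{-1}:=1.
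\end{equation}
On the other hand, $P_n(x)=\kappa^nQ_n(x/\kappa)$ with $Q_n$ as in \eqref{DG2}. Comparing the two recurrences gives
\begin{equation}\label{link}
(1+\beta_{n-1})(1-\beta_n)=\kappa^2(1+\alpha_n)(1-\alpha_{n+1}),\qquad n\geq0.
\end{equation}

By induction, \eqref{rec} implies $P_{n+1}(2)=(1+\beta_{n-1})P_n(2)$. Since $2/\kappa=R^{1/2}+R^{-1/2}$ and $\kappa R^{1/2}=1+\beta$, we also have
\[
\frac{P_n(2)}{(1+\beta)^n}=\frac{\Phi_n^*(1/R)-\Phi_n(1/R)/R}{1-1/R}\longrightarrow\frac{D(0)}{(1-1/R)D(1/R)}\neq0.
\]
Hence $e_n\to0$. Using $\kappa^2=1-\beta^2$, we now rewrite \eqref{link} as
\[
e_n-\frac{e_{n-1}}R=(1-\beta)(\alpha_{n+1}-\alpha_n+\alpha_n\alpha_{n+1})-\frac{e_{n-1}e_n}{1+\beta},\qquad n\geq1.
\]
It follows that $|e_n|\leq(1/R+o(1))|e_{n-1}|+O(|\alpha_n|+|\alpha_{n+1}|)$, whence $\limsup|e_n|^{1/n}\leq1/R$. The generating series of the quadratic terms therefore converge in $|s|<R^2$, and
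\[
E(s)\equiv(1-\beta)\Big(\frac1s-1\Big)\sum_{n\geq0}\alpha_ns^n.
\]
We conclude with \eqref{alpha}.
\end{proof}

By Lemmas \ref{Weight} and \ref{Sing}, $E$ is holomorphic at every point of $|s|=R$ other than $R$, where it is a convergent power series in $\zeta$. We regard this series as an element of the field $\C((\zeta))$ of formal Laurent series, equipped with $d/ds$.

\begin{lem}\label{Formal}
For every $U\in\C((\zeta^m))$, the series $E+U$ is not D-algebraic.
\end{lem}
\begin{proof}
The automorphism $\iota:\zeta\mapsto e^{2i\pi/m}\zeta$ commutes with $d/ds$ and fixes $\C((\zeta^m))$, which contains $s$, $\ell$, $h$ and $D(1/s)$. If $f=E+U$ were D-algebraic, then so would be
\[
f-\iota f=\ell(s)\,D(1/s)^2\,\big[1/\omega-\iota(1/\omega)\big].
\]
By Lemma \ref{Weight}, the bracket is nonzero and D-algebraic. Hence $D(1/s)^2$ would be D-algebraic, contrary to Proposition \ref{Szego}.
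\end{proof}

We can now prove our first main result.

\begin{pro}\label{Main}
For every $t>0$, the series $\sum_{n\geq0}\gamma_n(t)z^n$ is not D-algebraic. More generally, set $\hat\gamma_n:=(-1)^n\gamma_n(t)$, let $k\geq1$, and let $F\in\Q[X_0,\dots,X_l]$ have a nonzero gradient at $(\beta,\dots,\beta)$. Then
\[
\sum_{n\geq0}F(\hat\gamma_{kn},\dots,\hat\gamma_{kn+l})\,z^n
\]
is not D-algebraic.
\end{pro}
\begin{proof}
The first claim is the case $k=1$, $F=X_0$, after changing $z$ into $-z$. We begin with the series
\[
G(z):=\sum_{n\geq0}F(\beta_{kn},\dots,\beta_{kn+l})z^n.
\]
Let $(F_0,\dots,F_l)$ be the gradient of $F$ at $(\beta,\dots,\beta)$. By Lemma \ref{Sing},
\[
F(\beta_{kn},\dots,\beta_{kn+l})=F(\beta,\dots,\beta)+\sum_{j=0}^lF_je_{kn+j}+r_n,\qquad\limsup|r_n|^{1/n}\leq R^{-2k}.
\]
Introduce the nonzero rational function $\Lambda(s):=(1-s/R)^{-1}\sum_jF_js^{-j}$. For $N\geq0$, the coefficient of $s^N$ in $\Lambda E$ is $\sum_jF_je_{N+j}$. Therefore
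\[
G(s^k)-\frac1k\sum_{\eta^k=1}\Lambda(\eta s)E(\eta s)
\]
is meromorphic in $|s|<R^2$. The terms with $\eta\neq1$ are holomorphic at $s=R$. So the expansion of $kG(s^k)/\Lambda(s)$ at $R$ belongs to $E+\C((\zeta^m))$, and $G$ is not D-algebraic by Lemma \ref{Formal}. This settles the case $t\neq4$.

Let $t=4$. By \eqref{mom}, the moments of $\nu_4$ are the values at $y=e^{-2}$ of the polynomials $y^jL_{j-1}^{(1)}(4j)/j\in\Q[y]$, and those of $\nu$ are their values at $y=e^{-2}/2$. Both numbers are transcendental, so some field automorphism of $\C$ sends the first to the second. Verblunsky coefficients are rational functions of the moments over $\Q$, hence this automorphism sends $\hat\gamma_n$ to $\beta_n$ for all $n$. Applied to coefficients, it would turn an algebraic differential equation for the series in the statement into one for $G$. We have just seen that there is none.
\end{proof}

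\begin{remark}\label{Jac}
Let $a_n^2,b_n$ be the Jacobi--Szeg\H{o} parameters of $u_t+u_t^\star$, that is, the coefficients of the recurrence for its monic orthogonal polynomials. The Geronimus relations (\cite{Sim2}, Section 13.1) read
\[
a_{n+2}^2=(1+\hat\gamma_{2n+1})(1-\hat\gamma_{2n+2}^2)(1-\hat\gamma_{2n+3}),\qquad b_{n+2}=(1+\hat\gamma_{2n+1})\hat\gamma_{2n+2}-(1-\hat\gamma_{2n+1})\hat\gamma_{2n}.
\]
Both gradients are nonzero because $0\leq\beta<1$. So for every $t>0$, neither $\sum a_n^2z^n$ nor $\sum b_nz^n$ is D-algebraic. The free Jacobi process attached to one projection of trace $1/2$ has, at time $t/2$, the law of $(u_t+u_t^\star+2)/4$ (\cite{DHH}). The same conclusion thus holds for its parameters $a_n^2/16$ and $(b_n+2)/4$.
\end{remark}

\section{Approximation by D-algebraic series}
Lemma \ref{Formal} allows divergent perturbations $U$. Together with a compactness argument of the kind used in \cite{Lang} and \cite{DL}, this leads to a uniform lower bound. Recall from \eqref{R} that
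\[
R_t=\cot^2(\theta_t/4)\quad(t<4),\qquad\qquad R_t=\frac{1-w_*}{1+w_*}\,e^{tw_*/2}\quad(t>4).
\]

\begin{pro}\label{Approx}
Let $t>0$, $t\neq4$.
\begin{enumerate}[(i)]
\item For every $d$, there is $K=K(t,d)$ such that every series $\sum c_nz^n$ of complexity at most $d$ satisfies
\[
\limsup_{n\to\infty}\,n^KR_t^n\,|c_n-\gamma_n(t)|=\infty.
\]
\item For every $K$, there is an algebraic series $\sum c_nz^n$ with $c_n-\gamma_n(t)=O(n^{-K}R_t^{-n})$.
\end{enumerate}
\end{pro}
\begin{proof}
Here $\zeta^2=1-s/R$. Set $\vartheta:=\zeta\,d/d\zeta=-2(R-s)\,d/ds$. Suppose that (i) fails for some $d$. Then for each integer $K\geq d+2$, there is a series $G(z)=\sum c_nz^n$ of complexity at most $d$ with $c_n-\gamma_n(t)=O(n^{-K}R^{-n})$. Put
\[
f(s):=\Big(1-\frac sR\Big)\Big(G(-s)-\frac\beta{1-s}\Big).
\]
The passage from $(G,G',\dots,G^{(d)})$ to $(f,\vartheta f,\dots,\vartheta^df)$ is an invertible affine substitution over $\C(\zeta)$ that does not depend on $K$. After clearing denominators, we get
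\[
P(\zeta,f,\vartheta f,\dots,\vartheta^df)=0,
\]
where $P\neq0$ has degree at most some $d'$ independent of $K$.

The Taylor coefficients of $f-E$ are $O(n^{-K}R^{-n})$, so $f-E$ is of class $C^{K-2}$ on $[0,R]$. Let $U\in\C[\zeta^2]$ be its Taylor polynomial of order $K-2$ at $s=R$. For $j\leq d$, we have $\vartheta^j(f-E-U)=O(\zeta^{2K-4})$ as $\zeta\downarrow0$, and $\vartheta^j(E+U)$ is bounded. Hence the coefficients of $\zeta^i$, $i<2K-4$, vanish in the power series
\begin{equation}\label{system}
P\big(\zeta,E+U,\vartheta(E+U),\dots,\vartheta^d(E+U)\big).
\end{equation}

Now regard as indeterminates the coefficients $P_\rho$ of a polynomial $P$ of degree at most $d'$, the coefficients of a series $U\in\C[[\zeta^2]]$, and one auxiliary variable $Z_\rho$ for each $\rho$. In the polynomial ring in these countably many variables, consider the ideal generated by $\sum_\rho P_\rho Z_\rho-1$ and by all the coefficients of \eqref{system}. We have shown that any finite set of these generators has a common zero, so the ideal lies in a maximal ideal. The residue field has countable dimension over $\C$. It therefore equals $\C$, since a transcendental element $x$ would give uncountably many linearly independent elements $1/(x-a)$, $a\in\C$. We thus obtain $P\neq0$ and $U\in\C[[\zeta^2]]$ for which \eqref{system} vanishes. As $\zeta$ is algebraic over $\C(s)$, this contradicts Lemma \ref{Formal} and proves (i).

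For (ii), we may assume that $K$ is a positive integer, and we use Darboux's method. Let $\Pi(\zeta)$ be the sum of the terms of degree at most $2K$ in the expansion of $\sum e_ns^n=E/\zeta^2$ at $R$. The difference $E/\zeta^2-\Pi(\zeta)$ is holomorphic in $|s|<R$ and of class $C^K$ on the closed disc, so its Taylor coefficients are $O(n^{-K}R^{-n})$. The algebraic series $\beta/(1+z)+\Pi(\sqrt{1+z/R})$ then has the required property.
\end{proof}

\begin{remark}
By Lemma \ref{Sing}, the trivial choice $c_n=(-1)^n\beta$ already gives $\limsup|c_n-\gamma_n(t)|^{1/n}\leq1/R_t$ for $t\neq4$. By (i), no D-algebraic series improves on this exponential rate. Our proof gives no explicit value for $K(t,d)$. It also gives no approximation bound at $t=4$, because field automorphisms do not preserve estimates.
\end{remark}

\section{Denominators of the Verblunsky coefficients}
We finally let $t$ vary. Put $M_0:=1$ and $M_k:=y^kL_{k-1}^{(1)}(kt)/k$, and let $T_n\in\Q[t,y]$ be the corresponding Toeplitz determinants. The functions $t$ and $e^{-t/2}$ are algebraically independent. So there is a unique $\Gamma_n\in\Q(t,y)$ with $\gamma_n(t)=\Gamma_n(t,e^{-t/2})$, and it satisfies \eqref{Toep}. For instance,
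\[
T_1=1-y^2,\qquad T_2=1-2y^2+(1-t^2)y^4
\]
are the denominators of $\gamma_1$ and $\gamma_2$ found in \cite{Dem}. For the classical Brownian motion, the Toeplitz determinant cancels completely against the numerator. In the free case no cancellation occurs.

\begin{pro}\label{Degree}
For every $n\geq1$, the reduced denominator of $\Gamma_n$, as a rational function of $y$ over $\C(t)$, is $T_n$. Its degree in $y$ is $\lfloor(n+1)^2/2\rfloor$.
\end{pro}
\begin{proof}
By \eqref{Toep}, the first claim follows once we know that $T_n$ is coprime to $T_{n-1}$ and $T_{n+1}$. We compute its Newton polygon at $t=\infty$. Substituting $t=1/\varepsilon$ and $y=\varepsilon u$, we get
\[
M_k=\varepsilon u^k\rho_k(\varepsilon),\qquad\rho_k\in\Q[\varepsilon],\qquad\rho_k(0)=\frac{(-k)^{k-1}}{k!},\qquad k\geq1.
\]
Let $N=n+1$. A permutation $\pi$ of $\{1,\dots,N\}$ moving $r$ points contributes to $T_n$ a term in $\varepsilon^ru^\Delta\Q[\varepsilon]$, where
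\[
\Delta=\sum_i|\pi(i)-i|=2\sum_{l=1}^{N-1}n_l,\qquad n_l:=\#\{i\leq l:\pi(i)>l\}=\#\{i>l:\pi(i)\leq l\}.
\]
With $j=\lfloor r/2\rfloor$, we have $n_l\leq\min(l,N-l,j)$, and summing over $l$ gives $\Delta\leq2j(N-j)$. When $r=2j$, equality holds exactly when $\pi$ exchanges the set of the first $j$ points with that of the last $j$ points and fixes the others. Hence, for $1\leq j\leq N/2$, the coefficient of $u^{2j(N-j)}$ in $T_n$ is
\[
\pm\,\varepsilon^{2j}\Big[\det\big(\rho_{N-2j-1+a+b}(0)\big)_{1\leq a,b\leq j}\Big]^2+O(\varepsilon^{2j+1}).
\]

This Hankel determinant is nonzero. Indeed, the signs factor out of its rows and columns, and $k^{k-1}/k!$ is the moment sequence of a positive measure with infinite support:
\[
\frac{k^{k-1}}{k!}=\frac1\pi\int_0^\pi\!\!\int_0^{\psi(\varphi)}x^{k-1}\,dx\,d\varphi,\qquad\psi(\varphi):=\frac{\sin\varphi}\varphi\,e^{\varphi\cot\varphi},\qquad k\geq1.
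\]
This moment property is known from the theory of the Lambert function (\cite{KJCB}). The formula follows by integrating $e^{kw}w^{-k-1}$ along the curve $w=\varphi e^{i\varphi}/\sin\varphi$, $|\varphi|<\pi$, on which $e^w/w=\psi(\varphi)$.

Taking $j=\lfloor N/2\rfloor$, we see that $T_n$ has degree $\lfloor N^2/2\rfloor$. Moreover, the broken line through the points $(2j(N-j),2j)$, $0\leq j\leq N/2$, is increasing and convex, with slopes $1/(N-2j+1)$, $j\geq1$. All the points $(\Delta,r)$ lie on or above it, and its vertices are attained. It is therefore the Newton polygon of $T_n$ for the $\varepsilon$-adic valuation. So every root $u$ of $T_n$ has valuation $-1/k$ for a positive integer $k\equiv n\pmod2$. By parity, $T_n$ has no root in common with $T_{n-1}$ or $T_{n+1}$.
\end{proof}

\begin{remark}
The degree of a rational function of $y$ is subadditive under the four field operations. Thus a formula which builds $\Gamma_n$ by these operations from terms of degree at most $Bn$ in $y$ needs at least $n/(2B)$ such terms, counted with repetition. The moments \eqref{mom} have degree $O(n)$ at index $n$. So do the finite Laguerre sums obtained in \cite{Dem} for the star cumulants and for the $R$- and $S$-transforms. No fixed rational expression in boundedly many sequences of this kind can therefore equal $\gamma_n(t)$ for all $n$ and $t$.
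\end{remark}

\end{document}
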